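\documentclass[12pt]{article}
\usepackage{amssymb, amsmath}

\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\imp}{\supset}
\def\QPCR{{\bf QPC(R)}}
\def\GR{{\bf G(R)}}
\def\G{{\bf G}}
\def\PK{{\bf PK}}
\def\AX{{\bf AX}}
\def\Sel{\mathrm{Sel}}
\def\tow{\mathrm{tow}}

\begin{document}

\begin{center}
{\large\bf Relativized Quantified Proofs\\ with Linearly Many Axioms and Cuts}\\
Working paper, January, 2027
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Motivation:}\\
Cook [4] proves the relativized quantified calculus \GR\ complete by a
case analysis which appears to branch doubly exponentially often. For
valid sequents $S$ without $R$ he records a better bound: tree-like proofs
with $O(2^{|S|})$ sequents (see also [5, Theorem VII.3.9]). We know of no
later improvement to either bound. We ask how much branching is really
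needed when formulas are allowed to be long.

The answer for \GR\ is linear. Every valid $S$ has a tree-like proof with
$O(|S|)$ axioms and cuts (Theorem 1), and some $S$ need $\Omega(|S|)$
axioms (Theorem 2). The upper bound also holds for the number of sequents,
if weakenings and exchanges are ignored as in [4] and a block of like
quantifier inferences is counted once. In that measure it is optimal even
for sequents with no $R$ and no quantifiers (Theorem 3). In the same
measure, \G\ has a nonelementary speed-up over substitution Frege systems
(Theorem 4). The method also shows that a valid prenex formula of length
$n$ without $R$ needs only $O((\log^*n)^2)$ axioms and cuts.

Our proofs use very long formulas, very long blocks, and quantified cut
formulas. They give no new upper bound on the number of symbols, or on
the number of sequents when each quantifier inference is counted separately.

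{\bf Syntax:}\\
Formulas of \QPCR\ are made from atoms and $0,1$ using $\wedge,\vee,\neg$,
the quantifiers $\forall x,\exists x$, and the operation $R(A_1,...,A_m)$
for $m\geq 0$. Atoms range over $\{0,1\}$ and $R$ ranges over sets of
binary strings. The length $|S|$ is the number of symbols, an atom being
one symbol. We identify formulas which differ only in the names of bound
atoms. Substitutions are simultaneous and avoid capture.

We write $A\imp B$ for $\neg A\vee B$, and $A\lra B$ for
$(A\imp B)\wedge(B\imp A)$. Also
$$ [A_1,...,A_m] \quad\mbox{stands for}\quad
   A_1\wedge(A_2\wedge(\cdots\wedge A_m)). $$

{\bf System G(R):}\\
The axioms are $A\ra A$, \ $\ra 1$, \ $0\ra$, and
$$ \AX:\qquad \neg A\vee B,\ A\vee\neg B,\ R(\vec C,A,\vec D)\ra R(\vec C,B,\vec D). $$
The rules are those of \PK\ (structural rules, cut, and propositional
rules, with side formulas shared between two premises) and the four
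quantifier rules, in which any formula may be substituted [10, section 4.6].
The part without $R$ is \G.

{\bf Definition 1:} A {\em block} is an inference of one of the forms
$$ \frac{A(\vec B),\Gamma\ra\Delta}{\forall\vec xA(\vec x),\Gamma\ra\Delta}
   \qquad\qquad
   \frac{\Gamma\ra\Delta,A(\vec q)}{\Gamma\ra\Delta,\forall\vec xA(\vec x)} $$
or their duals for $\exists$, where $\vec q$ are distinct atoms not free in
the conclusion. It abbreviates a run of applications of one quantifier
rule. The {\em steps} of a proof are its axioms, cuts, contractions,
propositional inferences and blocks.

Block inferences are familiar from first-order logic; see [1] and [3].

{\bf Theorem 1:} Every valid sequent $S$ of \QPCR\ has a tree-like \GR\
proof with $O(|S|)$ steps. In particular the proof has $O(|S|)$ axioms
and cuts.

{\bf Remark:} Rackoff observed (see [4]) that singly exponential \GR\
proofs would imply ${\bf NEXP}={\bf coNEXP}$. That argument needs a bound
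on symbols, so it does not apply here. In fact long sequents cannot be
avoided in Theorem 1. If they all had length $2^{o(|S|)}$, then listing
the steps would give a proof system for \QPCR\ with proofs of
$2^{o(|S|)}$ bits, and the Corollary in [4] says there is none.

{\bf Proof:} We express a move of a machine as a single implication, and
let the machine print a truth-table proof. This takes doubly exponentially
many moves. Repeated squaring of the implication saves one exponential
(Lemmas 2 and 3). The main point is Lemma 4, which uses quantifiers to do
exponentially many squarings at once, and so saves the other.

It is convenient to work with formulas instead of sequents.

{\bf Definition 2:} A {\em derivation} is a sequence of formulas, called
{\em lines}, each justified in one of the following ways.

H1) It follows from earlier lines by an instance of a valid propositional
inference pattern, possibly with no premises. The patterns come from a
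finite list containing all those used below.\\
H2) It is a substitution instance of an earlier line.\\
H3) It has one of the forms $\forall\vec xA(\vec x)\imp A(\vec B)$, \
$A(\vec B)\imp\exists\vec xA(\vec x)$, or
$$ (A\lra B)\imp(R(\vec C,A,\vec D)\lra R(\vec C,B,\vec D)). $$
H4) It is $C\imp\forall\vec xA$ where $C\imp A$ is an earlier line, or
$\exists\vec xA\imp C$ where $A\imp C$ is an earlier line, and no atom of
$\vec x$ is free in $C$.

We say $B$ {\em follows from} certain formulas {\em in $k$ lines} if every
derivation containing them can be extended by $k$ lines to contain $B$.

{\bf Lemma 1:} If $A$ has a derivation with $k$ lines then $\ra A$ has a
tree-like \GR\ proof with $O(k)$ steps. If the derivation does not mention
$R$, this is a \G\ proof.

{\bf Proof:} Let the lines be $A_1,...,A_k=A$, and let $\bar A_j$ be the
universal closure of $A_j$. Each sequent
\begin{equation}\label{line}
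  \bar A_1,...,\bar A_{j-1}\ra\bar A_j
\end{equation}
has a tree-like proof with $O(1)$ steps. Indeed, $A_j$ has $O(1)$ premises.
A $\forall$-left block gives the required instance of each premise from its
closure. The inference itself then takes $O(1)$ steps, and a
$\forall$-right block closes $A_j$. In cases H4 and $\forall$-right the
eigenvariable condition holds because the $\bar A_i$ are closed. The unused
$\bar A_i$ are added by weakening. Now start from
$\bar A_1,...,\bar A_k\ra A$ and cut with (\ref{line}) for $j=k,...,1$. $\Box$

{\bf Definition 3:} A {\em connective} is one of $0,1,\wedge,\vee,\neg$, or
a new symbol $X$ introduced so that $X(e_0,...,e_m)$ abbreviates a given
formula with free atoms among $e_0,...,e_m$. {\em Terms} are built from
atoms by connectives. Each term denotes a formula, and this commutes with
substitution. Instances and unifiers of terms are taken without expanding
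the abbreviations.

A {\em rule} is a term $C$ of the form $l\imp r$. A {\em chain} of length
$m$ for $C$ is a sequence of terms $s_0,...,s_m$ in which every
$s_i\imp s_{i+1}$ is an instance of $C$. The rule is {\em endless} if it
has chains of all lengths.

{\bf Lemma 2:} For each endless rule $C$ there are rules
$C_j=(l_j\imp r_j)$, $j\geq 0$, no two sharing an atom, such that $C_0=C$
and

(a) for every chain of length $2^j$ for $C$, the term $s_0\imp s_{2^j}$ is
an instance of $C_j$;\\
(b) there are substitutions $\sigma_j,\tau_j$ on the atoms of $C_j$ with
$$ l_j\sigma_j=l_{j+1},\qquad r_j\sigma_j=l_j\tau_j,\qquad r_j\tau_j=r_{j+1}; $$
(c) $C_j$ follows from $C$ in $3j$ lines.

{\bf Proof:} Given $C_j$, let $l'\imp r'$ be a copy of it on new atoms. For
any chain of length $2^{j+1}$, (a) applied to its two halves gives one
substitution $\mu$ with
$$ l_j\mu=s_0,\qquad r_j\mu=l'\mu=s_{2^j},\qquad r'\mu=s_{2^{j+1}}. $$
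Such a chain exists, so $r_j$ and $l'$ have a most general unifier $\theta$.
We choose $\theta$ so that its values use only new atoms, and let $C_{j+1}$
be $l_j\theta\imp r'\theta$. Every such $\mu$ factors through $\theta$,
which proves (a). Part (b) holds by construction. By (b), $C_{j+1}$ follows
from $C_j$ by two substitutions and a syllogism. $\Box$

Fix a Frege system with finitely many axiom schemes and with modus ponens
as its rule. A tree-like proof in this system can be run in postfix order
on a {\em proof stack}. An axiom is pushed, and modus ponens replaces the
top two formulas $A\imp B$ and $A$ by $B$. The {\em code} of the proof is
the word which names the scheme or rule used at each stage. It contains
no formulas.

A {\em machine} is deterministic, and has a state, a scanned symbol, and
two stacks. In a move, determined by the state and scanned symbol, it pushes
a word on each stack, pops a new scanned symbol from one of them, changes
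state, and prints at most one letter. Initially the state and scanned symbol
are fixed, both stacks have a bottom marker, and the binary input lies above
the first marker. A machine never pops an empty stack, and when it has
finished it idles forever. Such machines simulate Turing machines with
polynomial overhead.

{\bf Lemma 3:} Let $M$ be a machine which prints the code of a proof on at
least one input. There is an endless rule $U$, which is a tautology, with the
following property. If on input $w$ the machine finishes within $2^t$
moves, having printed the code of a proof of $A$, then for each $b\geq 1$
the formula $A$ follows from $U_t$ in $O(2^b+|w|/b)$ lines. The constant
depends only on $M$.

{\bf Proof:} Number both the states and the symbols $1,...,k$. The
{\em selector} $\Sel_i$ is the tautology $[y_1,...,y_k]\imp y_i$. A stack
$\gamma_1...\gamma_m$ is {\em represented} by any formula $[H_1,...,H_m,1]$
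in which each $H_i$ is an instance of $\Sel_{\gamma_i}$.

Fix $w$ and the proof of $A$. Let $P_i=[A_1,...,A_j,1]$ list the proof stack
after the letters printed in the first $i$ moves have been executed. Suppose
that at time $i$ the state is $q$ and the scanned symbol is $\gamma$. Then
time $i$ is {\em represented} by any formula
$$ [Q,H,L,L',P_i] $$
where $Q$ is an instance of $\Sel_q$, $H$ is an instance of $\Sel_\gamma$,
and $L,L'$ represent the two stacks.

For each $q,\gamma$ we write the move as an implication $O_{q,\gamma}$,
independent of $w$. For example, suppose the move pushes $\gamma'$ on the
first stack, pops the second, enters $q'$, and prints ``modus ponens''.
Then $O_{q,\gamma}$ is
$$ [\,u,\ [h,v],\ [a\imp c,a,p]\,]\ \imp\
   [\,\Sel_{q'},\ h,\ [\Sel_{\gamma'},u],\ v,\ [c,p]\,]. $$
In general the left side displays the old items which are consumed, and has
an atom for the rest of each of the three stacks. The right side has a copy
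of the selector for the new state and for each pushed symbol. If the name of
an axiom scheme is printed, it also has a copy of that scheme on top of the
proof stack. Each copy is on its own new atoms. Thus $O_{q,\gamma}$ is a
tautology, and we have

$(*)$ If $q,\gamma$ are the state and scanned symbol at time $i$, and $s'$
represents time $i+1$, then $O_{q,\gamma}$ has an instance
$[L,L',P_i]\imp s'$ in which $L,L'$ represent the stacks at time $i$.

Write the different $O_{q,\gamma}$ on disjoint atoms, and put
$$ N_q=[O_{q,1},...,O_{q,k}],\qquad N=[N_1,...,N_k]. $$
With new atoms $x,x',y$, let $U$ be
$$ [\,N\imp y,\ \ y\imp(x\imp x'),\ \ x\,]\ \imp\ x'. $$
Since $N$ is a tautology, so is $U$.

For any $T$ we construct a chain $s_0,...,s_T$ for $U$ in which $s_i$
represents time $i$. We work backwards, from any $s_T$ representing time
$T$. Given $s_{i+1}$, let $Z\imp s_{i+1}$ be the instance of $O_{q,\gamma}$
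supplied by $(*)$. Let $N'$ and $N'_q$ be the corresponding instances of
$N$ and $N_q$, and put
$$ s_i=[\,N'\imp N'_q,\ \ N'_q\imp(Z\imp s_{i+1}),\ \ Z\,]. $$
The first entry is an instance of $\Sel_q$ and the second is an instance of
$\Sel_\gamma$. So $s_i$ represents time $i$, and $s_i\imp s_{i+1}$ is an
instance of $U$. In particular $U$ is endless.

Take $T=2^t$. By Lemma 2(a), $s_0\imp s_T$ is an instance of $U_t$. Since
$P_T=[A,1]$, the formula $A$ follows from $s_T$ in one line. It remains to
derive $s_0$. For a binary word $v=v_1...v_m$ let $J_v$ be
$$ z\imp[\Sel_{v_1},...,\Sel_{v_m},z] $$
with each selector on its own new atoms. Then $J_{uv}$ follows from $J_u$
and $J_v$ by two substitutions and a syllogism. So we derive all $J_v$ with
$|v|\leq b$ in $O(2^b)$ lines, and then $J_w$ in $O(|w|/b+1)$ more. Finally
$s_0$ follows from $J_w$ in $O(1)$ lines. $\Box$

{\bf Remark:} The composition in Lemma 2 is the one used in condensed
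detachment [7]. Lemma 3 adapts the method by which Kanellakis and
Mitchell [8] and Mairson [12] make unification simulate computations, in
their hardness proofs for ML typability (see also [6]). The next lemma owes
something to Yukami's trick [15] of comparing a long expression with a
shifted copy of itself. That trick uses equality axioms, which we do not
have. We attach a guard to each item instead.

We need two families of tautologies. Here $\bigwedge_{j=i}^mF_j$ means
$[F_m,F_{m-1},...,F_i]$, and $e_{-1}$ means 1. For $m\geq1$ let $T_m$ be
\begin{multline*}
 \Big[\,a_0\imp c_0,\ \ \bigwedge_{j=1}^m(e_{j-1}\imp(a_j\imp b_j)),\ \
        \bigwedge_{j=1}^m(e_{j-1}\imp(b_j\imp c_j))\,\Big]\\
 \imp\ \bigwedge_{j=0}^m(e_{j-1}\imp(a_j\imp c_j)),
\end{multline*}
let $Z_m$ be $\bigwedge_{j=0}^m(0\imp a_j)$, and let $W_m$ be
$T_m\wedge Z_m$. Each of $T_m\imp T_{m+1}$ and $Z_m\imp Z_{m+1}$ is an
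instance of a fixed tautology. Hence the code of a proof of $W_m$ can be
printed in time polynomial in $m$.

{\bf Lemma 4:} For each endless rule $C$ and each $m\geq1$ there is an
endless rule $D$ such that

(a) $D$ follows from $C$ and $W_m$ in $O(1)$ lines;\\
(b) if $2^t>m$, then $C_m$ follows from $D_t$ and $W_m$ in $O(1)$ lines.

The constants are absolute.

{\bf Proof:} Let $\vec z$ list the atoms of $C_0,...,C_m$. With new atoms
$e_0,...,e_m$ as guards, put
$$ Y(e_0,...,e_m)=\bigwedge_{j=0}^m(e_j\imp C_j),\qquad
   X(e_0,...,e_m)=\forall\vec z\ Y(e_0,...,e_m). $$
We regard $X$ as a new connective, and let $D$ be the rule
$$ X(e_0,...,e_m)\ \imp\ X(1,e_0,...,e_{m-1}). $$
Starting from $X(0,...,0)$, this rule reaches $X(1,...,1)$ after $m+1$
applications and then stays there. So $D$ is endless.

(a) The $C_j$ have disjoint atoms. Therefore the substitutions
$\sigma_0,...,\sigma_{m-1}$ of Lemma 2(b) combine into one substitution
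$\sigma$, and likewise the $\tau_j$ combine into $\tau$. By H3 we have the
two lines $X(\vec e)\imp Y(\vec e)\sigma$ and
$X(\vec e)\imp Y(\vec e)\tau$. Dropping the first conjunct from each, we get
\begin{equation}\label{two}
 X(\vec e)\imp\bigwedge_{j=1}^m(e_{j-1}\imp C_{j-1}\sigma),\qquad
 X(\vec e)\imp\bigwedge_{j=1}^m(e_{j-1}\imp C_{j-1}\tau).
\end{equation}
In $T_m$ substitute $l_j$ for $a_j$, \ $r_j$ for $c_j$, and
$r_{j-1}\sigma=l_{j-1}\tau$ for $b_j$. By Lemma 2(b), $a_j\imp b_j$ becomes
$C_{j-1}\sigma$ and $b_j\imp c_j$ becomes $C_{j-1}\tau$. So the three
hypotheses of $T_m$ become $C$ and the two conjunctions in (\ref{two}). Its
conclusion becomes $Y(1,e_0,...,e_{m-1})$. One use of H1 now gives
$$ X(\vec e)\imp Y(1,e_0,...,e_{m-1}). $$
No atom of $\vec z$ is free in $X(\vec e)$, so H4 gives $D$.

(b) The formula $Y(0,...,0)$ is an instance of $Z_m$. From it we get
$X(0,...,0)$ by H1 and H4. Since $2^t\geq m+1$, Lemma 2(a) shows that
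$X(0,...,0)\imp X(1,...,1)$ is an instance of $D_t$. So we get $X(1,...,1)$,
and then $Y(1,...,1)$ by H3. Its first conjunct is $1\imp C_m$. $\Box$

{\bf Lemma 5:} For each endless rule $C$ and each $t\geq1$, the rule
$C_{2^t}$ follows from $C$ in $O(t)$ lines. The constant is absolute.

{\bf Proof:} Let $m=2^t$. A fixed machine, given $t$ in unary, prints the
code of a proof of $W_m$ in $2^{O(t)}$ moves. By Lemma 2(c) and Lemma 3 with
$b=1$, we derive $W_m$ in $O(t)$ lines. Now derive $D$ by Lemma 4(a), then
$D_{t+1}$ by Lemma 2(c), and then $C_m$ by Lemma 4(b). $\Box$

We can now finish the proof of Theorem 1. Write the valid sequent
$\Gamma\ra\Delta$ as a single disjunction $A$, of length $n=O(|S|)$. The
sequent $A,\Gamma\ra\Delta$ has a tree-like proof with $O(n)$ steps. So by
Lemma 1 it is enough to derive $A$ in $O(n)$ lines.

{\bf Expansion:} For atoms $z_1,...,z_m$ put $K_{m,0}=R(z_1,...,z_m)$ and
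$$ K_{m,j}=(z_j\wedge K_{m,j-1}[1/z_j])\vee(\neg z_j\wedge K_{m,j-1}[0/z_j]). $$
Define $E^*$ for each subformula $E$ of $A$ as follows. The star fixes atoms
and constants and commutes with $\wedge,\vee,\neg$, and
\begin{eqnarray*}
 (\exists xE)^* &=& E^*[0/x]\vee E^*[1/x]\\
 (\forall xE)^* &=& E^*[0/x]\wedge E^*[1/x]\\
 R(E_1,...,E_m)^* &=& K_{m,m}[E_1^*/z_1,...,E_m^*/z_m].
\end{eqnarray*}
By induction $E^*$ is equivalent to $E$, is quantifier-free, has length
$2^{O(|E|)}$, and applies $R$ only to constants.

Let $B_1,...,B_j$ be the valid formulas $E^*\imp(\exists xE)^*$ and
$(\forall xE)^*\imp E^*$, one for each quantified subformula of $A$. In
$[B_1,...,B_j,A^*]$ replace each distinct $R(\vec v)$ by its own new atom.
The values $R(\vec v)$ can be chosen independently, so the result is a
tautology $\Theta$. Its length is $2^{O(n)}$.

{\bf Deriving the expansion:} A fixed machine, given an encoding of $A$ in
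$O(n\log n)$ bits, computes $\Theta$ and prints the code of its truth-table
proof. It needs at most $2^{2^{cn}}$ moves, for an integer constant $c$.
Let $U$ be its rule. Lemma 5 gives $U_{2^{cn}}$ in $O(n)$ lines, and
Lemma 3 with $b=\lceil\log_2n\rceil$ gives $\Theta$ in $O(n)$ more.
Substituting the formulas $R(\vec v)$ back and taking the conjunction apart,
we have $B_1,...,B_j$ and $A^*$ in $O(n)$ lines.

{\bf Returning to $A$:} We derive $E\lra E^*$ by induction on the
subformula $E$. Atoms, constants and $\wedge,\vee,\neg$ take one line each.

For $\exists xE$, the appropriate $B_i$ gives $E\imp(\exists xE)^*$, and H4
gives $\exists xE\imp(\exists xE)^*$. For the converse, substitute 0 and 1
for $x$ in $E\lra E^*$ and use H3. This is $O(1)$ lines, and $\forall xE$
is dual.

For $R(E_1,...,E_m)$, first derive $R(\vec z)\lra K_{m,i}$ for $i=0,...,m$.
Each of these after the first follows from its predecessor by substituting
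1 and 0 for $z_i$, and using H3 with the hypotheses $z_i\lra1$ and
$z_i\lra0$. Then substitute the $E_i^*$ for the $z_i$, and replace the
arguments $E_i^*$ of $R$ by $E_i$ one at a time, using H3. This is $O(m+1)$
lines.

The numbers of arguments of all occurrences of $R$ in $A$ sum to at most
$n$. So we get $A\lra A^*$, and hence $A$, in $O(n)$ lines. This proves
Theorem 1. $\Box$

\begin{center}
{\large\bf Lower Bounds}
\end{center}

Both bounds below allow dag-like proofs and arbitrary cut formulas.

{\bf Theorem 2:} Every \GR\ proof of the valid sequent
$$ p_1\lra q_1,\ ...,\ p_n\lra q_n,\ R(p_1,...,p_n)\ra R(q_1,...,q_n) $$
contains at least $n$ different axioms.

{\bf Proof:} Fix $i\leq n$. Let atoms and quantifiers range over three
values $0,1,1'$, where both 1 and $1'$ count as true. Propositional
connectives and quantifiers return 0 or 1, according to the truth of their
arguments. Let $R(v_1,...,v_m)$ be 1 if $m=n$ and $v_i=1'$, and 0 otherwise.

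Every rule preserves truth under all assignments. Every axiom is always
true, except possibly an instance of \AX\ whose two $R$-formulas have $n$
arguments and differ exactly in place $i$. The end-sequent is false when
$p_i=1'$ and all other atoms are 1. So the proof contains such an instance
for each $i$. $\Box$

This argument depends on the form of \AX. The next bound does not.

{\bf Theorem 3:} For each $n\geq 2$ there is a permutation $\pi$ of
$1,...,n$ such that every \GR\ proof of
\begin{equation}\label{perm}
  [p_1,...,p_n]\ra[p_{\pi(1)},...,p_{\pi(n)}]
\end{equation}
has $\Omega(n)$ steps.

{\bf Remark:} Urquhart [13] proved a lower bound on lines in substitution
Frege systems by counting (see also [2]). There a proof with its formulas
erased still determines a most general conclusion, by first-order
unification. With quantifier rules the unification problem is second-order,
and this is no longer available. We use realizability instead, in the
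manner of Krivine [11].

{\bf Proof:} We attach a $\lambda$-term to each proof, and show that the
term determines $\pi$.

First replace every formula $R(...)$ by 0, so that \AX\ becomes a weakening
of $0\ra0$. Then delete all vacuous quantifiers. Both operations commute
with substitution, so we are left with a \G\ proof of (\ref{perm}) with no
more steps than before.

We use untyped $\lambda$-terms with constants $c_1,...,c_n,d$, taken modulo
$\beta$-equality. Put $I=\lambda a.a$, \ $\langle a,b\rangle=\lambda f.fab$,
and $\mathrm{in}_i\,a=\lambda f_1f_2.f_ia$. Fix any set $\mathcal P$ of
closed terms. For a set $X$ of closed terms let $X^\perp$ be the set of
closed $g$ such that $ga\in\mathcal P$ for all $a\in X$.

Let $\rho$ assign a set of closed terms to each atom. Let $V_\rho(p)=\rho(p)$,
let $V_\rho(0)$ be empty, let $V_\rho(1)$ consist of all closed terms, and put
\begin{eqnarray*}
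 V_\rho(\neg A) &=& V_\rho(A)^\perp\\
 V_\rho(A\wedge B) &=& \{\langle a,b\rangle: a\in V_\rho(A),\ b\in V_\rho(B)\}\\
 V_\rho(A\vee B) &=& \{\mathrm{in}_1a: a\in V_\rho(A)\}\cup
                     \{\mathrm{in}_2b: b\in V_\rho(B)\}\\
 V_\rho(\exists xA) &=& \textstyle\bigcup_X V_{\rho[x:=X]}(A)\\
 V_\rho(\forall\vec xA) &=& \textstyle\bigcap_{\vec X}
                     V_{\rho[\vec x:=\vec X]}(A)^{\perp\perp},
\end{eqnarray*}
where in the last clause $A$ does not begin with $\forall$. By induction
on $A$,
\begin{equation}\label{subst}
  V_\rho(A(\vec B))=V_{\rho[\vec x:=V_\rho(\vec B)]}(A(\vec x)).
\end{equation}
The only point to check is that substitution does not lengthen a maximal
string of universal quantifiers. It could do so only if the string were
followed by a single free atom, and then the quantifiers would be vacuous.

Give each formula $F$ two $\lambda$-variables $v_F$ and $k_F$. A term $t$
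{\em realizes} $\Gamma\ra\Delta$ if its free variables are among the $v_F$
$(F\in\Gamma)$ and $k_F$ $(F\in\Delta)$, and for all $\mathcal P$ and $\rho$
it falls in $\mathcal P$ whenever each such $v_F$ is replaced by a member of
$V_\rho(F)$ and each such $k_F$ by a member of $V_\rho(F)^\perp$.

The axioms $A\ra A$, \ $\ra1$, \ $0\ra$ are realized by $k_Av_A$, \ $k_1I$,
\ $I$. Weakening, exchange and contraction leave the term unchanged. If $t$
and $u$ realize $\Gamma\ra\Delta,A$ and $A,\Gamma\ra\Delta$, then
$(\lambda k_A.t)(\lambda v_A.u)$ realizes the result of the cut. For the
other rules let $F$ be the principal formula and let $t,u$ realize the
premises. For a block, $A'$ is the instance of $A$ in the premise.
$$
\begin{array}{l|l|l}
 F & \mbox{left rule} & \mbox{right rule}\\ \hline
 \neg A & (\lambda k_A.t)v_F & k_F(\lambda v_A.t)\\
 A\wedge B & v_F(\lambda v_Av_B.t) &
    (\lambda k_A.t)(\lambda a.(\lambda k_B.u)(\lambda b.k_F\langle a,b\rangle))\\
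 A\vee B & v_F(\lambda v_A.t)(\lambda v_B.u) &
    (\lambda k_Ak_B.t)(\lambda a.k_F(\mathrm{in}_1a))(\lambda b.k_F(\mathrm{in}_2b))\\
 \exists\vec xA & (\lambda v_{A'}.t)v_F & (\lambda k_{A'}.t)k_F\\
 \forall\vec xA\ \ \mathrm{(i)} & v_F(\lambda v_{A'}.t) & k_F(\lambda k_{A'}.t)\\
 \forall\vec xA\ \ \mathrm{(ii)} & (\lambda v_{A'}.t)v_F &
    k_F(\lambda g.(\lambda k_{A'}.t)(\lambda a.ag))
\end{array}
$$
Case (i) applies if $A$ does not begin with $\forall$, and case (ii) if it does.

The propositional entries are immediate from the definitions. For
$\exists$-right and $\forall$-left, (\ref{subst}) gives the inclusions we
need, namely $V_\rho(A')\subseteq V_\rho(F)$ for $\exists$, \
$V_\rho(F)\subseteq V_\rho(A')^{\perp\perp}$ in case (i), and
$V_\rho(F)\subseteq V_\rho(A')$ in case (ii).

For $\exists$-left and $\forall$-right, we may give the eigenvariables any
sets $\vec X$ without affecting the side formulas. For $\exists$-left we
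choose sets which witness $v_F\in V_\rho(F)$. In case (i) we use all
$\vec X$, and get $\lambda k_{A'}.t\in V_\rho(F)$. In case (ii) write
$A=\forall\vec yB$, where $B$ does not begin with $\forall$. For any
$\vec X,\vec Y$ and any
$g\in V_{\rho[\vec x:=\vec X,\vec y:=\vec Y]}(B)^\perp$, we have
$\lambda a.ag\in V_{\rho[\vec x:=\vec X]}(A)^\perp$. Hence
$(\lambda k_{A'}.t)(\lambda a.ag)\in\mathcal P$, and so the argument of
$k_F$ is in $V_\rho(F)$.

Thus the proof yields a term $t(v,k)$ realizing (\ref{perm}), where $v$ and
$k$ belong to its left and right formulas. Write $\langle c_1,...,c_n\rangle$
for right-nested pairs. Take $\rho(p_i)=\{c_i\}$, and let $\mathcal P$
consist of the one term $d\langle c_{\pi(1)},...,c_{\pi(n)}\rangle$. Then
$$ t(\langle c_1,...,c_n\rangle,d)\ =_\beta\
   d\langle c_{\pi(1)},...,c_{\pi(n)}\rangle. $$
The right side is a normal form. By the Church-Rosser theorem, $t$
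determines $\pi$.

Suppose the proof has at most $N$ steps. Number the at most $3N+2$ formulas
which occur in the end-sequent or are active in some step. To describe $t$
it is enough to give the numbers of the two end formulas and, for each step,
one of finitely many term patterns, at most two earlier steps, and at most
three formula numbers. There are $2^{O(N\log N)}$ such descriptions. If every
$\pi$ has a proof with at most $N$ steps, then $n!\leq2^{O(N\log N)}$, and
so $N=\Omega(n)$. $\Box$

\begin{center}
{\large\bf The Unrelativized Calculus}
\end{center}

{\bf Notation:} $\tow(0)=2$ and $\tow(h+1)=2^{\tow(h)}$. The least $h$ with
$\tow(h)\geq n$ is $\log^*n$. A {\em substitution Frege system} is a Frege
system over $0,1,\wedge,\vee,\neg$ with the additional rule H2.

Substitution can save exponentially many lines over a Frege system, and no
more (see [9]). Blocks of quantifiers can save much more, even though the
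quantifiers range over only two values.

{\bf Theorem 4:} For $h\geq1$, the tautology $\neg^{2\,\tow(h)}1$ has a
tree-like \G\ proof with $O(h^2)$ steps. In any fixed substitution Frege
system it needs $\Omega(\tow(h-1))$ lines.

{\bf Proof:} The rule $D$ of Lemma 4 is itself endless, so the lemma can be
applied to it in turn.

{\bf Lemma 6:} Suppose a fixed machine, on input $1^h$ with $h\geq1$, prints
the code of a proof of $A_h$ within $2^{\tow(h+O(1))}$ moves. Then $\ra A_h$
has a tree-like \G\ proof with $O(h^2)$ steps.

{\bf Proof:} There are a machine $M'$ and a constant $d\geq2$ such that, on
input $1^c01^j$ with $c\geq2$, the machine prints the code of a proof of
$W_m$ for $m=c\cdot\tow(j)$ within $m^d$ moves. Let $U'$ be its rule. Fix
$c$ so large that $(c2^t)^d\leq2^{ct}$ for all $t\geq2$, and put
$m_j=c\cdot\tow(j)$. Then
\begin{equation}\label{grow}
   m_{j+1}<m_{j+1}^d\leq2^{m_j}.
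\end{equation}

We claim that, for every endless rule $C$, the rule $C_{m_j}$ follows from
$C$ and $W_{m_1},...,W_{m_j}$ in $O(j+1)$ lines. For $j=0$ this is
Lemma 2(c). For $j+1$, derive the rule $D$ of Lemma 4(a) with $m=m_{j+1}$.
The claim for $j$, applied to $D$, gives $D_{m_j}$. Then Lemma 4(b) and
(\ref{grow}) give $C_{m_{j+1}}$. Each level adds a constant number of lines,
so the claim holds.

Given $W_{m_1},...,W_{m_j}$, the claim gives $U'_{m_j}$. Then Lemma 3 and
(\ref{grow}) give $W_{m_{j+1}}$, at a total cost of $O(j+1)$ lines. So for
$H=h+O(1)$ we derive $W_{m_1},...,W_{m_H}$ in $O(h^2)$ lines. Apply the claim
to the rule $U$ of the given machine to get $U_{m_H}$, and finish by
Lemmas 3 and 1. $\Box$

The code of a proof of $\neg^{2N}1$ can be printed in time polynomial in
$N$. So Lemma 6 gives the upper bound in Theorem 4.

The lower bound is the known argument (see [9]). Unfold a substitution
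Frege proof with $k$ lines into a tree, and push the substitutions up to the
axioms. This gives a Frege proof with $2^{O(k)}$ lines. Call a formula
{\em exposed} if, in some inference of this proof, it is the instance of a
subformula of the scheme other than an atom. At most $2^{O(k)}$ formulas are
exposed. Suppose that $\neg^i1$ is not exposed, where $1\leq i\leq2N$ and
$N=\tow(h)$. Deleting the first negation from each of its occurrences leaves
all inferences correct, and yields a proof of the false formula
$\neg^{2N-1}1$. Hence $2N\leq2^{O(k)}$, and $k=\Omega(\tow(h-1))$. $\Box$

{\bf Corollary:} Every valid prenex formula $A$ without $R$, of length
$n\geq3$, has a tree-like \G\ proof with $O((\log^*n)^2)$ axioms and cuts.

{\bf Proof:} In the matrix of $A$, leave the universally quantified atoms
free. Replace each existentially quantified atom by a quantifier-free formula
for its Skolem function, in the free atoms of $A$ and the earlier universal
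atoms. The result is a tautology $B$ of length $2^{O(n)}$. The sequent
$\ra A$ follows from $\ra B$ by quantifier rules alone, working from the
innermost quantifier outwards.

Choose $h=\log^*n+O(1)$ with $|B|\leq\tow(h)$. Let $V$ be the conjunction of
all tautologies of length at most $\tow(h)$ in a list of $\tow(h)$ atoms. The
code of a truth-table proof of $V$ can be printed from $1^h$ within
$2^{\tow(h+O(1))}$ moves. By Lemma 6, $\ra V$ has a tree-like proof with
$O(h^2)$ steps. After renaming atoms, $B$ is a conjunct of $V$. So $V\ra B$
follows from the single axiom $B\ra B$ by weakenings, exchanges and
$\wedge$-left inferences. One cut gives $\ra B$. $\Box$

{\bf Remark:} The Corollary counts only axioms and cuts. By Theorem 3 it
cannot be extended to steps, and by Theorem 2 it fails once $R$ is allowed.

{\bf Work remaining:}

$\bullet$ Determine how many sequents \GR\ needs when every quantifier
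inference is counted. The lower bounds above still apply, but the upper
bounds do not. Urquhart's separation [14] of single from simultaneous
substitution suggests that the difference may be large.

$\bullet$ Decide whether the speed-up in Theorem 4 has a limit. Is there a
recursive $f$ such that every tautology with a $k$-step \G\ proof has a Frege
proof with $f(k)$ lines?

{\bf References}

1. Matthias Baaz and Richard Zach, Generalizing Theorems in Real Closed
Fields. Annals of Pure and Applied Logic 75, 1995.

2. Sam Buss, Substitution and Propositional Proof Complexity. In
{\em Alasdair Urquhart on Nonclassical and Algebraic Logic and Complexity of
Proofs}, Springer, 2022, pp 477-496.

3. Sam Buss and Pavel Pudl\'ak, Herbrand Game Complexity.
arXiv:2607.19085, 2026.

4. Stephen Cook, Relativized Propositional Calculus. arXiv:1203.2168, 2012.

5. Stephen Cook and Phuong Nguyen, {\em Logical Foundations of Proof
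Complexity}. Cambridge, 2010.

6. Fritz Henglein and Harry Mairson, The Complexity of Type Inference for
Higher-Order Typed Lambda Calculi. Journal of Functional Programming 4, 1994.

7. J. Roger Hindley and David Meredith, Principal Type-Schemes and Condensed
Detachment. Journal of Symbolic Logic 55, 1990.

8. Paris Kanellakis and John Mitchell, Polymorphic Unification and ML
Typing. POPL 1989.

9. Jan Kraj\'\i\v{c}ek, Speed-up for Propositional Frege Systems via
Generalizations of Proofs. Commentationes Mathematicae Universitatis
Carolinae 30, 1989.

10. Jan Kraj\'\i\v{c}ek, {\em Bounded Arithmetic, Propositional Logic, and
Complexity Theory}. Cambridge, 1995.

11. Jean-Louis Krivine, Realizability in Classical Logic. Panoramas et
Synth\`eses 27, 2009.

12. Harry Mairson, Deciding ML Typability is Complete for Deterministic
Exponential Time. POPL 1990.

13. Alasdair Urquhart, The Number of Lines in Frege Proofs with
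Substitution. Archive for Mathematical Logic 37, 1997, pp 15-19.

14. Alasdair Urquhart, The Complexity of Propositional Proofs with the
Substitution Rule. Logic Journal of the IGPL 13, 2005, pp 287-291.

15. Tsuyoshi Yukami, Some Results on Speed-up. Annals of the Japan
Association for Philosophy of Science 6, 1984.

\end{document}
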